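# Compressing Shortest Path Trees and Hub Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed for exact distance queries when the query algorithm may read the graph. In any directed graph with $n$ vertices, $m$ arcs, and positive lengths, the distances from a given source can be stored in $O(1+(n+m)/\tau)$ words so that each is retrieved in $\tau^{O(\log\tau)}$ time. We also show that if lengths are integers at most $C$, any hub labeling with maximum label size $M$ can be replaced by an exact oracle of size $O(n+m)$ with query time $M^{O(\log(MC))}$. For arbitrary lengths, we obtain a linear-size oracle that is exact on all but a $\delta$ fraction of the pairs, with query time quasi-polynomial in $1/\delta$ and the average label size. None of these query bounds depends otherwise on the size of the graph.

## 1 Introduction

A *hub labeling* [9] gives each vertex a list of hubs, with distances, so that any two vertices share a hub on a shortest path between them. Abraham, Delling, Goldberg, and Werneck [2] showed that hierarchical labelings can be computed efficiently and give very fast queries on many kinds of networks; see also [4]. The drawback is space. With labels of size $M$, the labeling of a sparse graph is about $M$ times larger than the graph. Abraham et al. close their paper by asking for further reductions in space.

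Existing compression schemes [1, 10] work well on road networks but carry no worst-case guarantee. For general sparse graphs, the provable savings we know of are expensive. If degrees are bounded, one can store distances on every $\tau$-th level of a shortest path tree and recover the others by searching to depth $\tau$. This saves a factor of $\tau$ at query time $2^{O(\tau)}$, and similar sampling underlies the sublinear distance labels of [5, 14]. For reachability along paths with at most $H$ arcs, Goldstein et al. [16] save a factor of $\tau$ at query time $\tau^{(H-1)/2}$. In both cases the time is exponential in the number of arcs to be reconstructed. Much better tradeoffs are known for planar graphs [20] and for approximate distances in undirected graphs [3, 8].

In this paper we replace the exponential cost by a quasi-polynomial one. Let $N=n+m$. Our main result, Theorem 1, says that the distances from any source can be stored in $O(1+N/\tau)$ words and retrieved in $\tau^{O(\log\tau)}$ time. If the shortest path tree has depth $H$, the time is also $\tau^{O(\log (H+1))}$. The graph may be directed, its positive lengths are arbitrary, and shortest paths need not be unique. It follows that the distances from any $k$ sources fit in $O(N)$ words in total, with query time $k^{O(\log k)}$.

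We then turn to labelings. For arbitrary lengths, Theorem 2 stores all frequently used hubs in linear space, and these hubs answer all but a $\delta$ fraction of the queries. For integer lengths at most $C$, Theorem 3 removes the label size from the space bound entirely: $O(N)$ words suffice to answer every query exactly in $M^{O(\log(MC))}$ time. When $M$ and $C$ are polylogarithmic, even $o(N)$ bits beyond the graph suffice, with query time $2^{O((\log\log n)^2)}$. The constants in the exponents are large, and we make no claim about practical performance.

The proofs combine several known ideas. Theorem 1 performs pointer jumping on short lists of *candidate* ancestors. It keeps the lists short with landmark lower bounds, as in the ALT algorithm of Goldberg and Harrelson [15], and counts the surviving candidates as Thorup and Zwick [23] count bunches. The lower bounds are too many to store, so we recompute them by function inversion [11, 18], a tool previously applied to data structures in [17, 19]. Theorem 3 combines transit nodes [7] and label pruning [2, 4] in a recursion like Savitch's [22].

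Section 2 fixes the model, and Section 3 proves the inversion lemma we need. Sections 4 and 5 compress trees and labels, respectively. Section 6 lists what remains open.

## 2 Preliminaries

Let $G=(V,A)$ be a directed graph without parallel arcs, with $|V|=n$, $|A|=m$, and lengths $\ell(a)>0$. Let $N=n+m$. We write $\operatorname{dist}(s,t)$ for the distance from $s$ to $t$, which is $\infty$ if there is no path.

A *hub labeling* assigns to each vertex $v$ a forward label $L_f(v)$ of pairs $(h,\operatorname{dist}(v,h))$ and a backward label $L_b(v)$ of pairs $(h,\operatorname{dist}(h,v))$. Whenever $t$ is reachable from $s$ (including $t=s$), some vertex on a shortest $s$–$t$ path must be a hub in both $L_f(s)$ and $L_b(t)$. We denote the average size of the $2n$ labels by $L_a$, and let $M\ge2$ bound their maximum size. Merging two sorted labels gives a distance in $O(M)$ time. We do not require the labeling to be hierarchical.

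We use a word RAM in which vertex names and sums of polynomially many lengths fit in $O(1)$ words. The lists of incoming and outgoing arcs are available in read-only memory. An *index* is whatever we store in addition. Static dictionaries take linear space and constant query time [12]. Preprocessing is Las Vegas. Queries are deterministic, and all bounds on space and query time hold in the worst case.

## 3 Function Inversion

We need to find the best preimage of a point under a function that we can evaluate but cannot afford to store. The following lemma is a variant of the tradeoffs of Hellman [18] and Fiat and Naor [11]. We prove it with Oechslin's chains [21], in a form that loses no factors of $\log N$.

**Lemma 1.** *Let $q\ge2$, $N\ge q^7$, and $I\le qN$ be integers. Suppose each $x\in\{0,\dots,I-1\}$ has an image $f(x)\in\{0,\dots,N-1\}$ and a value $g(x)$, both computable in time $T$. With $O(N/q)$ additional words, one can compute*
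$$\pi(u)=\max\{g(x): f(x)=u\}$$
*for any $u$ in $O(q^9T)$ time, where $\max\emptyset=-\infty$. Given tables of $f$ and $g$, preprocessing takes $Nq^{O(1)}$ expected time.*

*Proof.* Call $u$ *heavy* if it has more than $q^2$ preimages. There are at most $N/q$ heavy points, and we store them with their answers. Choose a prime $P\in[qN,2qN]$. Define $F:\mathbb Z_P\to\mathbb Z_P$ by $F(x)=f(x)$ if $x<I$ and $f(x)$ is not heavy, and $F(x)=x$ otherwise. Every point has at most $q^2+1$ preimages under $F$. Put
$$b=q^2+2,\qquad J=q^3,\qquad \sigma=\lfloor P/(2bJ)\rfloor\ge1 .$$

A *table* uses independent, uniformly random affine maps $h_1,\dots,h_J$ of $\mathbb Z_P$. Each such map sends two distinct points to independent uniform values. The *chain* with start $a\in\{0,\dots,\sigma-1\}$ is
$$y_0=a,\qquad x_j=h_j(y_{j-1}),\qquad y_j=F(x_j)\qquad(1\le j\le J).$$
The table stores the maps and, for every chain whose end $y_J$ is shared with no other chain, a dictionary entry from its end to its start. The table *covers* the points $x_j$ of these chains.

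We claim that a fixed point $x^*$ is covered with probability at least $1/(8b)$. Let $E(a,j)$ be the event that $x^*$ occurs as $x_j$ on chain $a$, that it occurs as no other $x_i$ on any chain, and that no other chain has the same $y_i$ as chain $a$ for any $i$. These events are disjoint, and each implies that $x^*$ is covered.

The points $x_1,\dots,x_J$ of chain $a$ are independent and uniform. Thus $x_j=x^*$ with probability $1/P$, and given this, chain $a$ repeats $x^*$ with probability at most $J/P$. Now condition on all of chain $a$. This fixes one value of each $h_i$ and leaves the maps independent. Until another chain meets chain $a$, each of its points $x_i'$ is uniform given its earlier points. The probability that $x_i'=x^*$ or $F(x_i')=y_i$ is then at most $b/P$. A union bound gives
$$\Pr[E(a,j)]\ge\frac1P\Big(1-\frac JP-\frac{(\sigma-1)Jb}{P}\Big)\ge\frac1{2P}.$$
Summing over $a$ and $j$, and using $\sigma\ge P/(4bJ)$, proves the claim.

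Build $8bq$ independent tables. They occupy $O(bq(\sigma+J))=O(N/q+q^6)=O(N/q)$ words. For each nonheavy $u$ that has a preimage, fix one of maximum value. It is missed by all tables with probability at most $e^{-q}\le1/q$. We repeat the construction until at most $2N/q$ of these preimages are missed, and store the corresponding answers explicitly. Each attempt takes $Nq^{O(1)}$ expected time and succeeds with probability at least $1/2$.

Consider a query $u$ with no stored answer. For each table and each $j$, set $y_j=u$, run the chain forward to $y_J$, and look up this end. If it is present, rerun the stored chain from its start to obtain $x_j$. If $x_j<I$ and $f(x_j)=u$, record $g(x_j)$. This finds every covered preimage of $u$, so the largest recorded value is $\pi(u)$. The number of evaluations is $O(bqJ^2)=O(q^9)$. □

## 4 Compressing Trees

Fix a source $s$ and a shortest path tree out of $s$, and write $d(v)=\operatorname{dist}(s,v)$. The *$j$-th ancestor* of $v$ is the vertex $j$ arcs above $v$ in the tree. Fix an integer $\tau\ge2$. We can afford to store $d$ on every $\tau$-th level. The difficulty is to find the stored ancestor of $v$ among the exponentially many vertices within $\tau$ arcs of it.

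An *estimator of width $w$* is a deterministic procedure that, given $v$, returns a bound $U(v)\ge d(v)$ and a list $B(v)$ of at most $w$ *entries* $(u,\lambda)$. The entries have distinct vertices $u$ and finite $\lambda$, and they satisfy
$$d(v)\le d(u)+\lambda .$$
An entry is *tight* if $d(v)=d(u)+\lambda<\infty$. A vertex is *settled* if $U(v)=d(v)$, so unreachable vertices are always settled. The estimator has *span $j$* if every unsettled vertex $v$ has a $j$-th ancestor and $B(v)$ contains a tight entry for that ancestor. The procedure need not know which entries are tight or which vertices are settled.

**Doubling.** Composing an estimator with itself doubles its span and squares its width.

**Lemma 2.** *An estimator of width $\tau^3$, span $j$, and running time $T$ yields one of width $\tau^6$, span $2j$, and running time $\tau^{O(1)}T$, with no additional index. The new estimator settles $v$ if the old one settles $v$ or its $j$-th ancestor.*

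*Proof.* Let $U'(v)$ be the minimum of $U(v)$ and of $U(u)+\lambda$ over $(u,\lambda)\in B(v)$. Form the entries $(x,\mu+\lambda)$ for $(u,\lambda)\in B(v)$ and $(x,\mu)\in B(u)$, and let $B'(v)$ keep the smallest one for each $x$. These bounds and entries are valid.

Suppose $v$ was unsettled, and let $(u,\lambda)$ be the tight entry for its $j$-th ancestor. If $u$ was settled, then $U'(v)=d(v)$. Otherwise $B(u)$ has a tight entry for the $2j$-th ancestor of $v$. The composed entry is tight, and no valid entry for that vertex is smaller. □

**Pruning.** The main step restores the width. An entry $(u,\lambda)\in B(v)$ implies the lower bound $d(u)\ge d(v)-\lambda$, and it is tight only if this bound is exact. We can therefore discard the entry if another vertex implies a better bound on $d(u)$. A sparse sample of vertices suffices to discard most entries.

**Lemma 3.** *Let $N\ge\tau^{42}$. With $O(N/\tau)$ additional words, an estimator of width $\tau^6$, span $j$, and running time $T$ yields one of width $\tau^3$, span $j$, and running time $\tau^{O(1)}T$. Settled vertices remain settled.*

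*Proof.* Start with $X=\emptyset$, and let $Y$ be the set of unsettled vertices. While some vertex $u$ has tight entries in the lists of at least $\tau$ vertices of $Y$, add $u$ to $X$ and remove those vertices from $Y$. At the end $|X|\le n/\tau$, and every $u$ has tight entries in the lists of fewer than $\tau$ vertices of $Y$.

For $v\in Y$ and $(u,\lambda)\in B(v)$, call $d(v)-\lambda$ the *bid* of $v$ on $u$. It is at most $d(u)$, with equality exactly when the entry is tight. Sample a set $W$ of *landmarks* by including each vertex of $Y$ independently with probability $p=\tau^{-2}$. Let $\pi(u)$ be the highest bid of a landmark on $u$, or $-\infty$ if there is none. An entry for $u$ *wins* if its bid is strictly greater than $\pi(u)$.

Call $v\in Y$ *bad* if it has more than $\tau^3$ winning entries, or if the entry for its $j$-th ancestor does not win. We bound the two kinds separately.

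Fix $u$ and sort its bidders by nonincreasing bid. The $i$-th bidder wins only if none of the first $i$ is a landmark. The expected number of winners at $u$ is therefore at most $\sum_{i\ge1}(1-p)^i<\tau^2$. In total there are at most $n\tau^2$ winning entries in expectation. Hence the expected number of vertices with more than $\tau^3$ of them is at most $n/\tau$.

Next, let $u$ be the $j$-th ancestor of $v\in Y$. The bid of $v$ on $u$ is $d(u)$, so it wins unless some landmark has a tight entry for $u$. Fewer than $\tau$ vertices of $Y$ have such an entry, so this happens with probability at most $\tau p=1/\tau$.

The expected total number of landmarks and bad vertices is thus at most $3n/\tau$. Resample until it is at most $6n/\tau$. Add the bad vertices to $X$, and store $d$ on $X\cup W$.

We now define the new estimator. Its bound $U'(v)$ is $d(v)$ if $v\in X$. Otherwise it is the minimum of $U(v)$ and of $d(u)+\lambda$ over the entries $(u,\lambda)\in B(v)$ with $u\in X$. Its list $B'(v)$ consists of the $\tau^3$ entries of $B(v)$ with the smallest *keys* $\pi(u)+\lambda$, or all entries if there are fewer. Ties are broken by vertex name.

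Suppose $v$ is still unsettled. Every vertex removed from $Y$ has a tight entry for a vertex of $X$, so $v\in Y$. Moreover, $v$ is not bad. An entry of $v$ wins exactly when its key is less than $d(v)$. The winners thus come first in the order of keys, although the procedure does not know $d(v)$. There are at most $\tau^3$ of them, so all are kept, including the entry for the $j$-th ancestor.

It remains to evaluate $\pi$. Store $W$ in an array, and number the pairs $x=(w,i)$ with $w\in W$ and $1\le i\le\tau^6$ consecutively. If the $i$-th entry of $B(w)$ is $(u,\lambda)$, put $f(x)=u$ and $g(x)=d(w)-\lambda$. If there is no such entry, put $f(x)=0$ and $g(x)=-\infty$. One call to the old estimator computes both. Lemma 1 with $q=\tau^6$ evaluates $\pi$ in $\tau^{O(1)}T$ time within the allowed space, and computing $B'(v)$ takes at most $\tau^6$ evaluations. □

Alternating the two steps gives our main result.

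**Theorem 1.** *Let $G$ be a directed graph with positive lengths, $s$ a vertex, and $\tau\ge2$ an integer. Given a shortest path tree out of $s$ of depth at most $H$, where $H\ge1$, one can build in $N\tau^{O(1)}$ expected time an index of $O(1+N/\tau)$ words. Using the index and $G$, any $\operatorname{dist}(s,v)$ can be computed in time*
$$\tau^{O(\log\min\{\tau,\,H+1\})}.$$

*Proof.* First assume $N\ge\tau^{42}$. Choose a residue class of depths modulo $\tau$ that contains at most $n/\tau$ tree vertices. Let $X_0$ consist of these vertices, the source, and all vertices of in-degree greater than $\tau$. Then $|X_0|\le1+N/\tau$, and we store $d$ on $X_0$. Every reachable vertex has a $j$-th ancestor in $X_0$ for some $0\le j<\min\{\tau,H+1\}$.

For $v\in X_0$, let $U(v)=d(v)$ and $B(v)=\emptyset$. For other $v$, let $U(v)=\infty$ and $B(v)=\{(u,\ell(u,v)):(u,v)\in A\}$. This estimator has span 1 and width at most $\tau$.

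A *round* applies Lemma 2 and then Lemma 3. By induction, after $i$ rounds the span is $2^i$, and every vertex with a $j$-th ancestor in $X_0$ for some $j<2^i$ is settled. After $\lceil\log_2\min\{\tau,H+1\}\rceil$ rounds all vertices are settled, and a query returns $U(v)$. Each round multiplies the running time by $\tau^{O(1)}$ and adds $O(N/\tau)$ words.

During preprocessing we tabulate $U$, $B$, and $\pi$ for all vertices, so no recursive calls are needed. Each sampling attempt succeeds with probability at least $1/2$, and a round takes $N\tau^{O(1)}$ expected time.

The index has $O(N\log\tau/\tau)$ words. Running the construction with $\tau^2$ in place of $\tau$ gives the stated bounds when $N\ge\tau^{84}$. For smaller $N$, Dijkstra's algorithm takes $\tau^{O(1)}$ time and needs no index. □

Building one index per source gives the following.

**Corollary 1.** *For any $k\ge2$ sources in a directed graph with positive lengths, and any integer $\tau\ge2$, there is an exact oracle for the distances from these sources with total size $O(N+kN/\tau)$ and query time $\tau^{O(\log\tau)}$. In particular, size $O(N)$ suffices for query time $k^{O(\log k)}$.*

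**A Lower Bound.** The query time in Theorem 1 must grow with $\tau$, even on a path. This is a standard encoding argument for prefix sums; compare [13].

**Lemma 4.** *Suppose that for every path with $m$ arcs and lengths in $\{1,2\}$, an index of $b$ bits allows each distance from the first vertex to be computed by reading at most $t\ge1$ lengths. Then $b\ge\frac12\lfloor m/(2t)\rfloor$.*

*Proof.* Mark off $q=\lfloor m/(2t)\rfloor$ consecutive blocks of $2t$ arcs, starting at the first vertex. The queries for their ends read at most $qt$ lengths, so at least $\lceil q/2\rceil$ blocks contain an unread arc. Write down the index, then the lengths in the order first read, and then the remaining lengths in path order. Omit the first unread arc in each of the first $\lceil q/2\rceil$ such blocks. Replaying the queries reveals the length of each block, and hence the omitted lengths. Thus $b+m-\lceil q/2\rceil\ge m$. □

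With words of $O(\log n)$ bits and $\tau\le n$, the query time in Theorem 1 is therefore necessarily $\Omega(\tau/\log n)$.

## 5 Compressing Labels

Theorem 1 charges each hub a fraction of the whole graph. This pays off for hubs that occur in many labels, and we treat these first. To handle all hubs we use a second recursion, which needs bounded lengths.

**Arbitrary Lengths.** For $0<\theta\le1/2$, call a hub *frequent* if it occurs in at least $\theta n$ labels.

**Theorem 2.** *Consider a hub labeling of a directed graph with positive lengths. All entries of frequent hubs can be replaced by $O(N)$ words, keeping queries exact and adding $(L_a/\theta)^{O(\log(L_a/\theta))}$ to their running time.*

*Moreover, for $0<\delta\le1/2$ there is an oracle of total size $O(N)$ and query time $(L_a/\delta)^{O(\log(L_a/\delta))}$ that never underestimates a distance and is exact on all but $\delta n^2$ ordered pairs.*

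*Proof.* There are $k\le2L_a/\theta$ frequent hubs. For each, apply Theorem 1 with $\tau=\max\{2,k\}$ to $G$ and to its reverse. This takes $O(N)$ words in total. A query minimizes $\operatorname{dist}(s,h)+\operatorname{dist}(h,t)$ over all frequent hubs $h$, and compares the result with the one given by the remaining entries.

For the second claim, take $\theta=\delta/(2L_a)$ and discard the remaining entries. A hub that occurs in $a_h$ forward and $b_h$ backward labels covers at most $a_hb_h$ pairs. Each discarded hub has $b_h<\theta n$. Together they cover at most $\theta n\sum_h a_h\le2\theta L_an^2=\delta n^2$ pairs. □

**Local Pairs.** From now on, lengths are integers in $[1,C]$. Fix an integer $\tau\ge1$, and put $\Delta=M^2\tau$ and $K=M\Delta$. Let $Z$ be the set of vertices that occur in more than $\Delta$ labels or have more than $\Delta$ incident arcs. Then $|Z|\le(2nM+2m)/\Delta$. The index consists of $Z$ and the labels of its vertices. It takes $O(1+N/\tau)$ words and gives the distance between any two vertices of $Z$ in $O(M)$ time.

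Call $(s,t)$ *local* if $t$ is reachable from $s$ and no shortest $s$–$t$ path contains a vertex of $Z$, endpoints included.

**Lemma 5.** *Each vertex is the first member of at most $K$ local pairs and the second member of at most $K$. If $(s,t)$ is local, then the endpoints of any subpath of a shortest $s$–$t$ path form a local pair, and $\operatorname{dist}(s,t)<KC$.*

*Proof.* A local pair $(s,t)$ is covered by a hub outside $Z$. There are at most $M$ choices for this hub in $L_f(s)$, and each occurs in at most $\Delta$ labels. This gives the first bound, and the second is symmetric. If the endpoints of a subpath were joined by a shortest path through $Z$, substituting it would give a shortest $s$–$t$ path through $Z$. In particular, $(s,x)$ is local for every $x$ on a shortest $s$–$t$ path, so the path has at most $K$ vertices. □

Define
$$R_f^r(s)=\{(x,\operatorname{dist}(s,x)) : (s,x)\text{ is local and }\operatorname{dist}(s,x)\le r\},$$
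and define $R_b^r(t)$ symmetrically. These lists are short, but we cannot store them. Nor can we find them quickly by a plain search in $G-Z$, which may reach many vertices along paths that are not shortest in $G$. We need a test that rejects such paths.

An *out-list* of $s$ consists of pairs $(x,\alpha)$, where $x\notin Z$ and $\alpha$ is the length of some $s$–$x$ walk. An *in-list* of $t$ is defined symmetrically. Given an out-list $F$ of $s$, let $F^+$ consist of $(s,0)$ and all extensions of entries of $F$ by one arc. Define $B^+$ symmetrically for an in-list $B$ of $t$, and put
$$\operatorname{via}(F,B)=\min\{\alpha+\operatorname{dist}(z,z')+\beta:\ (z,\alpha)\in F^+,\ (z',\beta)\in B^+,\ z,z'\in Z\}.$$
This is either $\infty$ or the length of an $s$–$t$ walk through $Z$. It can be computed in time polynomial in $|F|$, $|B|$, and $K$.

**Lemma 6.** *Let $F\supseteq R_f^r(s)$ and $B\supseteq R_b^r(t)$, where $r$ may be infinite. If $t$ is reachable from $s$, $\operatorname{dist}(s,t)\le r$, and $(s,t)$ is not local, then $\operatorname{via}(F,B)=\operatorname{dist}(s,t)$.*

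*Proof.* Among the vertices of $Z$ on shortest $s$–$t$ paths, choose $z$ closest to $s$. If $z\ne s$, let $x$ precede $z$ on a shortest $s$–$z$ path. The pair $(s,x)$ is local by the choice of $z$, and $\operatorname{dist}(s,x)\le r$. Whether or not $z=s$, it follows that $(z,\operatorname{dist}(s,z))\in F^+$.

Among the vertices of $Z$ on shortest $z$–$t$ paths, choose $z'$ closest to $t$. The same argument gives $(z',\operatorname{dist}(z',t))\in B^+$. These two entries yield the value $\operatorname{dist}(s,t)$, and no walk is shorter. □

**Recomputing the Lists.** Lemma 6 requires only supersets of the local lists. We can build such supersets from lists of half the radius, and then use them to prune one another.

**Lemma 7.** *For $r=2^i$ with integer $i\ge-1$, any list $R_f^r(s)$ or $R_b^r(t)$ can be computed in $K^{O(i+2)}$ time.*

*Proof.* We treat forward lists; backward lists are symmetric. For $r=1/2$ the list is $\{(s,0)\}$ if $s\notin Z$, and empty otherwise.

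For $r\ge1$, build a candidate list $F(s)$ as follows. Take the entries of $R_f^{r/2}(s)$, together with all pairs
$$(t,\ \alpha+\ell(x,y)+\beta)\quad\text{with }(x,\alpha)\in R_f^{r/2}(s),\ (x,y)\in A,\ (t,\beta)\in R_f^{r/2}(y).$$
Keep the smallest value for each vertex, and drop values above $r$. This takes at most $1+K\Delta$ recursive calls and gives an out-list with at most $K+K^2\Delta$ entries.

We claim that $F(s)\supseteq R_f^r(s)$. It suffices to consider a local pair $(s,t)$ with $r/2<\operatorname{dist}(s,t)\le r$. On a shortest $s$–$t$ path, let $x$ be the last vertex within distance $r/2$ of $s$, and let $y$ be the next vertex. Then $\operatorname{dist}(y,t)<r/2$, and both $(s,x)$ and $(y,t)$ are local by Lemma 5. Hence $t$ receives its exact distance.

For each $(t,\gamma)\in F(s)$, build the symmetric candidate list $B(t)\supseteq R_b^r(t)$. Keep $(t,\gamma)$ if and only if
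$$\gamma<\operatorname{via}(F(s),B(t)).$$
Note that $\operatorname{dist}(s,t)\le\gamma\le r$. If $(s,t)$ is local, then $\gamma=\operatorname{dist}(s,t)$ and every walk through $Z$ is longer, so the entry is kept. Otherwise Lemma 6 shows that it is dropped. The result is exactly $R_f^r(s)$.

The procedure makes $K^{O(1)}$ recursive calls, all at radius $r/2$, and does $K^{O(1)}$ other work. □

**Theorem 3.** *Let $G$ be a directed graph with integer lengths in $[1,C]$, and let $D\ge2$ be a known bound on its finite distances. Given a hub labeling with labels of size at most $M$ and an integer $\tau\ge1$, one can build in $O(m+nM)$ expected time an index of $O(1+N/\tau)$ words. Using the index and $G$, every distance can be computed exactly in time*
$$(M\tau)^{O(\log\min\{D,\,M\tau C\})}.$$

*Proof.* The index is built by counting the occurrences of each hub and copying the labels of $Z$. Let $r$ be the least power of two that is at least $\min\{D,KC\}$. By Lemma 5, the lists of radius $r$ equal those of infinite radius.

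Given $s$ and $t$, compute $R_f^r(s)$ and $R_b^r(t)$ by Lemma 7. If $t$ occurs in the first list, return its value. Otherwise $(s,t)$ is not local, and we return $\operatorname{via}(R_f^r(s),R_b^r(t))$. This is correct by Lemma 6 if $t$ is reachable, and equals $\infty$ if it is not. The time bound follows from $K=M^3\tau$. □

Taking $\tau=1$ gives total space $O(N)$ and query time $M^{O(\log(MC))}$. If $M$ and $C$ are polylogarithmic and words have $O(\log n)$ bits, taking $\tau=\lceil\log^2n\rceil$ gives an index of $o(N)$ bits and query time $2^{O((\log\log n)^2)}$. In this case it is enough that a small labeling exists, since the maximum label size can be approximated within $O(\log n)$ in polynomial time [6].

## 6 Conclusion

Distances from a source can be compressed by any factor at a quasi-polynomial cost in query time. With bounded lengths, a graph with small hub labels has a fast exact oracle whose size is linear in that of the graph.

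We leave two questions open. The first is whether the query time in Theorem 1 can be made polynomial in $\tau$. Each of our logarithmically many rounds calls the previous one polynomially often, whereas Lemma 4 gives only a nearly linear lower bound. The second is whether Theorem 3 holds with no dependence on $C$. Theorem 2 achieves this for frequent hubs, but its index is too large to be built separately for the many hubs that serve few vertices.
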